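# Polylogarithmic-Time Training of Deep Tanh Networks with Exact Fisher-block Inversion: Analytic Targets in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

This work proves an end-to-end running-time guarantee for TENGraD, the natural gradient method that inverts the Fisher block of each layer exactly. We consider full-batch regression of odd analytic targets on a sphere in fixed dimension $d\ge5$, using tanh networks of any fixed depth with all layers trained. The rows of the first layer are initialized with a common, slowly growing norm, and the other layers are Gaussian. Three results hold with high probability.

First, TENGraD with a geometric damping schedule reaches uniform error $\epsilon$ from random samples in $O(\log(1/\epsilon))$ iterations. The width, the sample size and the total number of arithmetic operations are polylogarithmic in $1/\epsilon$. With constant damping, it converges linearly at a width polynomial in the sample size and in the *logarithm* of the inverse separation of the inputs.

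Second, on the same network and for every such target, gradient descent with fixed momentum and a learning rate below a constant needs $\epsilon^{-1+o(1)}$ iterations or more.

Third, from depth three on, the Kronecker approximation KFAC makes the update exponentially longer. For any learning rate and any damping shared by its two factors, if its linearized first step removes a fraction $\kappa$ of a certain error component, then that step has length at least $\kappa\epsilon^{-1+o(1)}$. TENGraD removes half of this component with a step of polylogarithmic length.

## 1 Introduction

Natural Gradient Descent (NGD) [1] preconditions the gradient with the Fisher information matrix. Practical variants keep one block per layer. KFAC [2] replaces each block by a Kronecker product. TENGraD, introduced by Soori *et al.* [3] following Ren and Goldfarb [4], inverts each block exactly with the Woodbury identity. Soori *et al.* argue from experiments that exact blocks retain curvature that KFAC loses, and that they can make NGD faster than first-order training in total time. We ask whether these advantages can be proved for deep networks, and how large they can be.

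Convergence guarantees for exact NGD have rates that do not depend on $\lambda_0$, the smallest eigenvalue of the Gram matrix. The dependence reappears in the size of the network. For two-layer networks, Zhang *et al.* [5] and Cai *et al.* [6] require a width that grows like $\lambda_0^{-4}$. Xu *et al.* [7] reduce this to $\lambda_0^{-3}$ for smooth activations. Cayci [8] obtains rates independent of $\lambda_0$ for damped Gauss-Newton with a scaled output. Riedl *et al.* [9] show that regularized Newton avoids spectral bias as the width of a shallow network tends to infinity.

The layer-wise theory has the same limitation. The linear rate in [3] assumes that the Jacobian moves by a fraction of $\sqrt{\lambda_0}$ at most. Karakida and Osawa [10] show that, at infinite width, exact blocks and suitable forms of KFAC both match exact NGD on the training set. For analytic activations in fixed dimension, however, $\lambda_0$ is exponentially small in a power of the sample size. A width of $\mathrm{poly}(1/\lambda_0)$ then makes one iteration as expensive as $\mathrm{poly}(1/\lambda_0)$ gradient steps on a small network. Yet smooth low-dimensional problems are where NGD shows some of its largest gains in accuracy [11].

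Small networks can approximate analytic functions to high accuracy [12]. Ming and Yu [13] prove spectral convergence and exponential ill-conditioning for random features. With frozen features, training is a single least-squares problem. When all layers move, the nonlinear error of one step can be exponentially larger than $\sqrt{\lambda_0}$. TENGraD faces a further difficulty: each layer solves for the whole residual on its own, so a single weak layer could take a very long step.

**Motivation and contributions.** We measure changes of the Jacobian in a norm of analytic functions, and show that every layer can reproduce the unit ball of this norm. The nonlinear errors then lie in directions that every layer can correct cheaply.

The principle comes from affine-invariant Newton theory [14] and from range invariance in ill-posed problems [15]. Our main task is to establish it for each layer of a deep random network of small width. We also use Gaussian conditioning [16], the delocalization argument of Liu *et al.* [17], and the heavy-ball change of variables in [18].

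Our contributions concern tanh networks of fixed depth and dimension, odd analytic targets, full batches, and the initialization of Section 2:

- TENGraD converges linearly at a width polylogarithmic in the inverse damping, with no assumption of Jacobian stability. It reaches uniform error $\epsilon$ in $\mathrm{polylog}(1/\epsilon)$ arithmetic operations (Theorem 2, Corollaries 1 and 2).
- Gradient descent with fixed momentum and a learning rate below a constant needs at least $\epsilon^{-1+o(1)}$ iterations on the same network (Theorem 3).
- At depth three or more, KFAC with equally damped factors can match the linearized progress of TENGraD only through a first step of length at least $\epsilon^{-1+o(1)}$ (Theorem 4).

The bounds in [5, 6, 7] allow arbitrary labels and depend mildly on the dimension, so our results do not contain them.

## 2 Background and Definitions

Fix $d\ge5$ and $L\ge2$, and let $S$ be the unit sphere of $\mathbb R^d$. A network of width $N$ computes
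$$h_0=x,\qquad z_l=W_lh_{l-1},\qquad h_l=N^{-1/2}\tanh(z_l),\qquad f_W(x)=z_L\in\mathbb R .$$
The vector $W$ collects all weights. At initialization, the rows of $W_1$ are $Rw_1,\dots,Rw_N$, where the $w_j$ are uniform on $S$. A common row norm is also used in the Nguyen-Widrow scheme [19]. All other weights are standard Gaussian, and all draws are independent.

For data $(x_i,y_i)\in S\times\mathbb R$, $i\in[n]$, put $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$. Inside $\langle\cdot,\cdot\rangle_n$ and $\|\cdot\|_n$, a function stands for its values on the inputs. The residual is $r=f_W-y$, and the loss is $\mathcal L=\frac12\|r\|_n^2$.

***Gradient and Jacobian.*** Let $D_l=\mathrm{Diag}(\operatorname{sech}^2z_l)$. Backpropagation computes
$$\delta_L=1,\qquad \gamma_l=N^{-1/2}W_{l+1}^\top\delta_{l+1},\qquad \delta_l=D_l\gamma_l .$$
The Jacobian of layer $l$ maps a matrix $V$ to the function $J_lV=\delta_l^\top Vh_{l-1}$. We write $J=(J_1,\dots,J_L)$. The adjoint is $J_l^*r=\frac1n\sum_ir_i\delta_l(x_i)h_{l-1}(x_i)^\top$. The Fisher block and the Gram matrix are
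$$F_l=J_l^*J_l,\qquad G_l=J_lJ_l^*=\tfrac1n\,C_1\odot C_2 .$$
Here $C_1$ and $C_2$ are the covariance factors of [3], the Gram matrices of the vectors $h_{l-1}(x_i)$ and $\delta_l(x_i)$. We set $\lambda_0=\min_l\lambda_{\min}(G_l)$ at initialization.

***Update rules.*** With learning rate $\eta$ and damping $\alpha_k$, TENGraD updates all layers simultaneously:
$$W_l(k+1)=W_l(k)-\eta(F_l+\alpha_kI)^{-1}J_l^*r=W_l(k)-\eta J_l^*(G_l+\alpha_kI)^{-1}r. \tag{1}$$
Let $A_l$ and $B_l$ be the averages of $h_{l-1}h_{l-1}^\top$ and $\delta_l\delta_l^\top$ over the inputs. KFAC uses
$$W_l(k+1)=W_l(k)-\eta(B_l+\alpha I)^{-1}(J_l^*r)(A_l+\alpha I)^{-1}. \tag{2}$$
Gradient descent with a fixed momentum $\mu\in[0,1)$ starts from $W(-1)=W(0)$ and uses
$$W(k+1)=W(k)-\eta J^*r+\mu\,(W(k)-W(k-1)). \tag{3}$$

***Notations.*** The norm $\|\cdot\|$ is Euclidean or Frobenius, $\|\cdot\|_{\rm op}$ is the operator norm, and $\odot$ is the Hadamard product. For a function, $\|\cdot\|_\infty$ is the supremum on $S$. The product $u\cdot v$ is bilinear, also for complex vectors. Positive constants $C,c$ depend only on $d,L,\mu$ and may change from line to line.

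## 3 Relative Stability of Exact Fisher Blocks

A single parameter $P\ge2$ sets the number of digits of accuracy. We put $\omega=e^{-P}$.

**Assumption 1.** $N\ge P^{C_*}$ and $C_*\log N\le R\le P$, where $C_*=C_*(d,L,\mu)$ is sufficiently large.

The constants $C,c$ do not depend on $C_*$. Our main example has $P=4\log(1/\epsilon)$, polylogarithmic width, and $R=O(\log\log(1/\epsilon))$.

### 3.1 An Analytic Norm

Let $\tau_0=\operatorname{arsinh}(\pi/(2R))$ and $\tau=(1-1/P)\tau_0$, so that $1/R\le\tau\le2/R$. Define the complex tube
$$T=\{x\cos t+x'\sin t:\ x,x'\in S,\ x\perp x',\ t\in\mathbb C,\ |\mathrm{Im}\,t|\le\tau\}.$$
It stops just short of the poles of the first layer.

Consider continuous functions $g$ on $T$ that are real on $S$, and for which every map $t\mapsto g(x\cos t+x'\sin t)$ is holomorphic on $|\mathrm{Im}\,t|<\tau$. Let $\mathcal H$ be the space of odd such functions and $\mathcal H^+$ the space of even ones. Both carry the norm $\|g\|_T=\sup_T|g|$. A fixed odd real-analytic function on $S$ lies in $\mathcal H$ for all large $R$, with norm bounded independently of $R$.

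### 3.2 Every Layer Reproduces the Same Class

Put $\beta=N^{-2/5}$ and $\rho=N^{1/(20L)}$. Let $\Xi$ consist of the real and imaginary parts of the gradients $\nabla_Wz_{l,j}(\zeta)$ at $W(0)$, for $l<L$, $j\in[N]$ and $\zeta\in T$. Define the convex set
$$U=\{W(0)+V:\ \|V\|\le\rho,\ \ |\xi\cdot V|\le N^{-1/4}\text{ for all }\xi\in\Xi\}.$$

**Theorem 1.** *Suppose Assumption 1 holds. There is $Q=P^C$ such that, with probability at least $1-1/N$, the following hold for all $W,W'\in U$ and $l\in[L]$.*

*(a) The functions $f_W$ and $J(W)V$ lie in $\mathcal H$. Moreover, $\|f_{W(0)}\|_T\le Q$, $\|J(W)V\|_T\le Q\|V\|$ and $\|J(W)V\|_\infty\le C\|V\|$.*

*(b) $\|(J(W)-J(W'))V\|_T\le\beta\|W-W'\|\,\|V\|$.*

*(c) For every $g\in\mathcal H$ there is $V$ with $\|V\|\le Q\|g\|_T$ and $\|J_l(W)V-g\|_\infty\le\omega\|g\|_T$.*

*(d) $\|J_l(W)\xi_l\|_T\le\beta$ for every $\xi\in\Xi$, where $\xi_l$ is the block of $\xi$ in layer $l$.*

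This event does not involve the data. Part (a) says that depth creates no singularities inside the tube. Parts (b) and (c) use the same norm, which lets us avoid a comparison with $\sqrt{\lambda_0}$. Part (d) keeps the iterates in $U$. All proofs are in the Appendix.

## 4 Linear Convergence at Polylogarithmic Width

**Assumption 2.** The target $f^*$ lies in $\mathcal H$ and satisfies $\|f^*\|_T\le P$.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. On the event of Theorem 1, take any $\epsilon\in[e^{-P},1]$, any inputs, and any labels with $\|y-f^*\|_n\le\epsilon$. Run (1) with $\eta=1/L$.*

*(a) If $\alpha_k=\epsilon^2$ for all $k$ and $\epsilon^2\le4\lambda_0/9$, then $\|r(k)\|_n\le4^{-k}+2^{-k}P^C\epsilon$ for all $k\ge1$.*

*(b) If $\alpha_k=4^k\epsilon^2$, then $\|r(k)\|_n\le4^{-k}+P^C\epsilon$ for all $k\ge1$, with no condition on $\lambda_0$.*

*In both cases, $W(k)\in U$ and $\|W(k)-W(0)\|\le P^C$ for all $k$.*

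The damping condition in (a) is that of [3, Theorem 1], written for normalized Gram matrices. The width now needs to be only polylogarithmic in the inverse damping. In (b) the damping increases: the first step resolves the finest scales, and later steps remove the nonlinear errors of earlier ones.

The dependence on $\lambda_0$ matters for every data set. On the event of Theorem 1,
$$\lambda_0\le(nP)^C\exp\!\big(-c\,n^{1/(d-1)}/R\big). \tag{4}$$
Nearly coincident inputs can make $\lambda_0$ smaller still. They cost only a logarithm in the following result.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold, $y_i=f^*(x_i)$, and $|x_i\cdot x_j|\le1-\Delta$ for all $i\ne j$, where $0<\Delta\le1$. If $P\ge2n\log(6/\Delta)$, then on the event of Theorem 1, part (a) of Theorem 2 applies with $\epsilon=e^{-P}$. Thus, for a fixed odd analytic target, a width of $\mathrm{poly}(n,\log(1/\Delta))$ suffices for linear convergence to zero loss with constant damping.*

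**Corollary 2.** *Let $f^*$ be odd and real-analytic on $S$, and let $\epsilon$ be sufficiently small. Set*
$$P=4\log(1/\epsilon),\qquad n=N=\lceil P^{C_*}\rceil,\qquad R=C_*\log N. \tag{5}$$
*Draw the inputs independently and uniformly, and let $y_i=f^*(x_i)$. With probability at least $1-2/N$, TENGraD with $\eta=1/L$ and $\alpha_k=4^k(\epsilon/N)^2$ satisfies $\|f_{W(k)}-f^*\|_\infty\le\epsilon$ at $k=\lceil\log_4(N/\epsilon)\rceil$. It uses $\mathrm{polylog}(1/\epsilon)$ arithmetic operations and evaluations of tanh.*

**Computation complexity.** With the covariance factorization, one iteration of (1) costs $O(nN^2+n^2N+n^3)$. For $L\ge3$ and $n=N$, this has the same order as one gradient computation. The whole run then costs as much as $O(\log(1/\epsilon))$ gradients.

**Remark 1.** The target is odd because the network has no biases. For the training error, Theorem 2(b) also covers every real-analytic function on a closed cube of any fixed dimension, after the cube is embedded in a hemisphere. Section A.5 gives the reduction.

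## 5 Comparison with Gradient Descent and KFAC

The next theorem concerns the nonlinear trajectory of (3). It does not assume that the iterates stay near the initialization.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix any inputs, and let $y_i=f^*(x_i)$. Let $e^{-P/4}\le\epsilon\le N^{-2}$ and $0<\eta\le c$. With probability at least $1-N^{-1/4}$, the iterates of (3) satisfy*
$$\|f_{W(k)}-f^*\|_\infty>\epsilon\qquad\text{for all }k\le\frac1{N^2\epsilon}.$$

The theorem holds for every admissible target. The random initial function has high-frequency components that gradient descent removes too slowly. Table 1 summarizes the comparison.

**Table 1.** Cost of reaching uniform error $\epsilon$ in the setting of Corollary 2, for $L\ge3$.

| Algorithm | Iterations | Cost per iteration | Total cost |
|---|---|---|---|
| TENGraD | $O(\log(1/\epsilon))$ | $O(N^3)$ | $\mathrm{polylog}(1/\epsilon)$ |
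| Gradient descent with momentum, $\eta\le c$ | at least $\epsilon^{-1+o(1)}$ | $O(N^3)$ | at least $\epsilon^{-1+o(1)}$ |

The covariance factors suggest why KFAC behaves differently from TENGraD. Suppose $C_1$ and $C_2$ are invertible and the damping tends to zero. Scale each method so that one layer changes the linearized output by $-r$. The squared step lengths are then
$$r^\top(C_1\odot C_2)^{-1}r\quad\text{for TENGraD},\qquad r^\top(C_1^{-1}\odot C_2^{-1})\,r\quad\text{for KFAC}.$$
The second expression can be very large even when $r$ is smooth. We show that no choice of $\alpha$ and $\eta$ avoids this cost.

At $W(0)$, the step of either method is a linear function $V[r]$ of the residual. For $\|\phi\|_n=1$, define
$$\kappa(\phi)=-\langle\phi,JV[\phi]\rangle_n .$$
This is the fraction of a residual $\phi$ that the linearized step removes.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold, $L\ge3$, and $e^{-P/4}\le\epsilon\le1/2$. Draw $n=N$ independent uniform inputs, and let $y_i=f^*(x_i)$. With probability at least $1-3/N$, there is an odd polynomial $\phi$ with $\|\phi\|_n=1$ and $\|\epsilon\phi\|_T\le P^C$ for which the following hold.*

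*(a) TENGraD with $\eta=1/L$ and $\alpha_0=e^{-2P}$ has $\kappa(\phi)\ge1/2$ and $\|W(1)-W(0)\|\le P^C$.*

*(b) For every $\eta>0$ and $\alpha>0$, KFAC has*
$$\|W(1)-W(0)\|\ge\frac{\kappa(\phi)}{N^5\epsilon}.$$

The bound on $\|\epsilon\phi\|_T$ means that an admissible target can contain a component of size $\epsilon/P^C$ along $\phi$. In the setting (5), any tuning of KFAC with $\kappa(\phi)\ge1/\mathrm{polylog}(1/\epsilon)$ makes its first step at least $\epsilon^{-1+o(1)}$ times longer than $W(0)$ itself. Theorem 4 concerns this one step. It does not bound the number of KFAC iterations.

## 6 Conclusion

For deep tanh networks and analytic targets in fixed dimension, exact Fisher-block inversion has a total cost polynomial in the number of correct digits. Gradient descent with momentum and small constant steps has exponential cost. KFAC matches the linearized progress of exact blocks only with an exponentially long first step.

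The exponents depend on $d$ and $L$, and we have not optimized them. The iterates stay near the initialization, so the results do not describe feature learning. We do not treat mini-batches, ReLU activations, a Gaussian first layer, or KFAC with separately tuned damping for its two factors.

## A Appendix

### A.1 Outline

Section A.2 treats approximation by the first layer. Section A.3 studies the network at initialization, and Section A.4 proves Theorem 1. Sections A.5 and A.6 prove the results of Sections 4 and 5.

Assumption 1 gives $\log N\le P$. For any fixed $C,c$ and large $C_*$, it also gives $P^C\le N^c$ and $N^C\omega^c\le1$. We use these bounds without comment.

We write $X\approx Y$ when $|X-Y|\le P^C/\sqrt N$. The abbreviation *whp* means that the failure probability is at most $N^{-A}$, for a constant $A$ that is as large as needed and is fixed before $C_*$. Two standard tools recur.

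*Concentration.* Take $N$ independent centered variables, each bounded by $P^C$ times a fixed polynomial in finitely many standard Gaussians. Their average is $\approx0$ whp. This follows from the Marcinkiewicz-Zygmund inequality with moment of order $A\log N$.

*Nets.* Whp, $\|W_l\|_{\rm op}\le3\sqrt N$ for $l\ge2$. On the convex strip
$$\Sigma=\{|\mathrm{Im}\,z|\le\pi/2-1/P\},$$
tanh and its first four derivatives are bounded by $P^C$. Once the relevant pre-activations lie in $\Sigma$, each quantity below is $N^C$-Lipschitz in its arguments in $T$. Since $T$ has an $N^{-C}$-net of polynomial size, an estimate that holds whp at fixed points holds whp uniformly on $T$.

### A.2 Approximation by the First Layer

We use the following facts from [20]. Integrals over $S$ use the uniform probability measure, and $\mathbb E_t$ averages over $t=w\cdot x$ for uniform $w$. Spherical harmonics of degree $\nu$ form a space of dimension $m_\nu\le C(\nu+1)^{d-2}$, with Laplace eigenvalue $-\nu(\nu+d-2)$. The projection onto this space is
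$$\Pi_\nu g(x)=m_\nu\int p_\nu(x\cdot w)g(w)\,dw .$$
The Gegenbauer polynomials $p_\nu$ are orthogonal for $\mathbb E_t$, have real zeros, and have the parity of $\nu$. They satisfy $|p_\nu|\le p_\nu(1)=1$ on $[-1,1]$ and $\mathbb E_tp_\nu^2=1/m_\nu$. For a harmonic $Y$ of degree $\nu$, the Funk-Hecke formula states that $\int F(w\cdot x)Y(w)\,dw=\mathbb E_t[Fp_\nu]\,Y(x)$.

We also use Bernstein's inequalities. If a trigonometric polynomial of degree $\nu$ is bounded by $1$ on $\mathbb R$, then its derivative is bounded by $\nu$ there, and its value at $t\in\mathbb C$ is bounded by $e^{\nu|\mathrm{Im}\,t|}$. In particular, $\|p\|_T\le e^{\tau\nu}\|p\|_\infty$ for a polynomial $p$ of degree $\nu$.

**Lemma 1.** *For $g\in\mathcal H$,*
$$\|\Pi_\nu g\|_\infty\le CRm_\nu e^{-\tau\nu}\|g\|_T,\qquad \Big\|g-\sum_{j<\nu}\Pi_jg\Big\|_\infty\le(P+\nu)^Ce^{-\tau\nu}\|g\|_T .$$

**Proof of Lemma 1.** Fix $x$ and average $g(x\cos t+x'\sin t)$ over unit vectors $x'\perp x$. The result is even, periodic and holomorphic in $t$. Its $j$-th Fourier coefficient is at most $e^{-\tau|j|}\|g\|_T$. The terms with $|j|<\nu$ form a polynomial in $\cos t$ of degree below $\nu$, which is orthogonal to $p_\nu$. The other terms sum to at most $CRe^{-\tau\nu}\|g\|_T$. This proves the first bound, and summation gives the second. ∎

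Let $\mathcal P$ be the space of polynomials on $S$ of degree at most $12P^2$, and let $m=\dim\mathcal P\le P^C$. Call a set of points *balanced* if the average of $p^2$ over it is within a factor $1\pm\frac1{8m}$ of $\int p^2$ for every $p\in\mathcal P$.

**Lemma 2.** *$N$ independent uniform points $w_j$ are balanced whp. In that case there are weights $|c_j|\le2\sqrt m$ with $\frac1N\sum_jc_jp(w_j)=\int p$ for all $p\in\mathcal P$.*

**Proof of Lemma 2.** Let $Y(w)\in\mathbb R^m$ list an orthonormal basis of $\mathcal P$. Rotation invariance gives $\|Y(w)\|^2=m$. By concentration, $\widehat I=\frac1N\sum_jY(w_j)Y(w_j)^\top$ is entrywise $\approx I$. This proves balance. Take $c_j=Y(w_j)^\top\widehat I^{-1}\int Y$, and note that $\|\int Y\|=1$. ∎

**Lemma 3.** *Suppose the $w_j$ are balanced, and let $g\in\mathcal H$ have $\|g\|_T\le1$. There are $\varphi\in\mathcal P$ and $\Phi\in\mathcal P^d$, both bounded by $P^C$, such that each of*
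$$\frac1N\sum_jc_j\varphi(w_j)\tanh(Rw_j\cdot x),\qquad \frac1N\sum_jc_j\,(\Phi(w_j)\cdot x)\operatorname{sech}^2(Rw_j\cdot x) \tag{6}$$
*is within $2\omega^2$ of $g$ on $S$.*

**Proof of Lemma 3.** We first bound $a_\nu=\mathbb E_t[\tanh(Rt)p_\nu(t)]$ from below for odd $\nu$. The partial fraction expansion of tanh is
$$\tanh(Rt)=\frac2R\sum_{i\ge0}\frac t{t^2+b_i^2},\qquad b_i=\frac{(i+1/2)\pi}R .$$
Write $p_\nu(t)=t\,q(t^2)$. The expression $t\,(q(t^2)-q(-b^2))/(t^2+b^2)$ is a polynomial of degree below $\nu$. Orthogonality therefore gives
$$\mathbb E_t\frac{t\,p_\nu(t)}{t^2+b^2}=\frac1{q(-b^2)}\,\mathbb E_t\frac{p_\nu(t)^2}{t^2+b^2}.$$
Since $p_\nu$ has real zeros, the sign of $q(-b^2)$ is the same for all $b>0$. We may thus keep only the term $i=0$. As $b_0=\sinh\tau_0$, Bernstein's inequality gives $|q(-b_0^2)|\le e^{\tau_0\nu}/b_0$. Hence
$$|a_\nu|\ge e^{-\tau_0\nu}/(R^2m_\nu).$$

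Let $K=\lceil3P/\tau\rceil$ and $g_K=\sum_{\nu\le K}\Pi_\nu g$. Lemma 1 gives $\|g-g_K\|_\infty\le\omega^2$. With sums over odd $\nu\le K$, define
$$\varphi=\sum_\nu\frac{\Pi_\nu g}{a_\nu},\qquad \Phi=\sum_\nu\frac{\nabla_S\Pi_\nu g}{R\,a_\nu\,\nu(\nu+d-2)},$$
where $\nabla_S$ is the spherical gradient. Both have degree at most $K+1$. Both are bounded by $P^C$, by Lemma 1, Bernstein's inequality and $(\tau_0-\tau)K\le C$. The Funk-Hecke formula and integration by parts on $S$ give
$$\int\varphi(w)\tanh(Rw\cdot x)\,dw=\int(\Phi(w)\cdot x)\operatorname{sech}^2(Rw\cdot x)\,dw=g_K(x).$$

The functions $\tanh(R\cos t)$ and $\operatorname{sech}^2(R\cos t)$ are bounded by $2$ for $|\mathrm{Im}\,t|\le\tau_0/2$. Truncating their Fourier series approximates $\tanh(R\,\cdot)$ and $\operatorname{sech}^2(R\,\cdot)$ on $[-1,1]$ by polynomials of degree $\lceil8P/\tau\rceil$, with error $CR\omega^4$. After this replacement, both integrands lie in $\mathcal P$. Lemma 2 completes the proof. ∎

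### A.3 The Network at Initialization

**Lemma 4.** *Whp, for all $\zeta\in T$, $j\in[N]$ and $1\le l<L$,*
$$\|h_l\|\le C,\qquad \|\mathrm{Im}\,h_l\|^2\le C/R,\qquad |f_{W(0)}|\le P,$$
$$|\mathrm{Im}\,z_{1,j}|\le\tfrac\pi2(1-1/P),\qquad |\mathrm{Im}\,z_{l,j}|\le\tfrac14\quad(l\ge2).$$

**Proof of Lemma 4.** Write $\zeta=e\cosh s+\mathrm i\,e'\sinh s$, with $e,e'$ orthonormal and $|s|\le\tau$. Convexity of sinh gives $R\sinh\tau\le\frac\pi2(1-1/P)$. This proves the bound on $\mathrm{Im}\,z_1$.

For uniform $w$, put $u=w\cdot e$ and $v=w\cdot e'$. The identity $|\cosh(a+\mathrm ib)|^2=\sinh^2a+\cos^2b$ gives
$$|\operatorname{sech}(Rw\cdot\zeta)|^2\le\min\Big\{P^2,\ \frac1{R^2u^2+(1-|v|)^2}\Big\}.$$
The density of $(u,v)$ is proportional to $(1-u^2-v^2)^{(d-4)/2}$. Since $d\ge5$, it is at most $C(1-|v|)^{1/2}$. Integrating first in $u$ yields
$$\mathbb E|\operatorname{sech}(Rw\cdot\zeta)|^2\le\frac CR\int_{-1}^1(1-|v|)^{-1/2}dv\le\frac CR .$$
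By concentration and a net, the average over the $w_j$ obeys the same bound uniformly on $T$. The inequalities $|\mathrm{Im}\tanh|\le|\operatorname{sech}|$ and $|\tanh|^2\le1+|\operatorname{sech}|^2$ now give the claims for $h_1$.

Suppose the claims hold for $h_{l-1}$, and condition on the lower layers. Then $\mathrm{Im}\,z_{l,j}$ is a centered Gaussian of variance at most $C/R$. Whp it is uniformly bounded by $C\sqrt{(\log N)/R}\le1/4$. On this strip, $|\tanh z|\le1$ and $|\mathrm{Im}\tanh z|\le2|\mathrm{Im}\,z|$. Hence $\|h_l\|\le1$ and $\|\mathrm{Im}\,h_l\|\le6\|\mathrm{Im}\,h_{l-1}\|$. The same Gaussian tail bound gives $|f_{W(0)}|\le C\sqrt{\log N}\le P$. ∎

Fix $x_0\in S$. For $2\le l<L$, define
$$\chi_l(\zeta)=\tfrac1N\operatorname{tr}D_l(\zeta),\qquad \chi_l'(\zeta)=\tfrac1N\operatorname{tr}\big(D_l(x_0)D_l(\zeta)\big).$$
These functions lie in $\mathcal H^+$. For $|b|\le1/4$, we have $|\arg\cosh(a+\mathrm ib)|\le|b|$ and $|\cosh(a+\mathrm ib)|\le\cosh a$. Thus $\mathrm{Re}\operatorname{sech}^2(a+\mathrm ib)\ge\frac12\operatorname{sech}^2a$. Also $\|z_l\|^2\le CN$, so at least half of the coordinates of $z_l$ are bounded by $C$ at both $x_0$ and $\zeta$. Therefore
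$$c\le|\chi_l|,\ |\chi_l'|\le2\quad\text{on }T. \tag{7}$$

For $i\le l$, let $\delta_i^{l,j}=\partial z_{l,j}/\partial z_i$, so that $\delta_i=\delta_i^{L,1}$.

**Lemma 5.** *Whp, uniformly in $\zeta,\zeta'\in T$:*

*(i) $\delta_l(x_0)\cdot\delta_l(\zeta)\approx\prod_{i=l}^{L-1}\chi_i'(\zeta)$ for $2\le l\le L$.*

*(ii) $\gamma_1(x_0)^\top M(\zeta)\gamma_1(\zeta)\approx\frac1N\operatorname{tr}M(\zeta)\prod_{i=2}^{L-1}\chi_i'(\zeta)$, for any given diagonal matrix $M(\zeta)$ that is determined by $W_1$, has entries bounded by $P^C$, and is $N^C$-Lipschitz.*

*(iii) Every coordinate of $\gamma_l(\zeta)$ is $\approx0$, for $l<L$.*

*(iv) $\delta_i(\zeta)\cdot\delta_i^{l,j}(\zeta')\approx0$ for $i\le l<L$ and $j\in[N]$.*

**Proof of Lemma 5.** Fix $\zeta$ and $\zeta'$. Let $\pi_i$ project onto the real span of the real and imaginary parts of $h_i(x_0)$, $h_i(\zeta)$ and $h_i(\zeta')$. Its rank is at most five. With independent Gaussian copies $W_i'$, set
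$$\widetilde W_i=W_i(I-\pi_{i-1})+W_i'\pi_{i-1}\qquad(i\ge2).$$
Let $\mathcal F$ be generated by $W_1$ and all $W_i\pi_{i-1}$. It determines the forward passes at the three points.

Given the lower layers, $\widetilde W_i$ is standard Gaussian and independent of $W_i\pi_{i-1}$, whose law depends only on $\pi_{i-1}$. By induction, the $\widetilde W_i$ are independent of each other and of $\mathcal F$. We restrict to the $\mathcal F$-event that $\|D_i\|_{\rm op}\le P^2$ at the three points.

Fix $(l,j)$ and one of the points, and suppress the superscript. Define $\widetilde\gamma_i$ and $\widetilde\delta_i$ by backpropagating the $j$-th coordinate vector from layer $l$, using the matrices $\widetilde W$ and the original $D_i$. All these vectors have norm at most $P^C$ whp. We have
$$\sqrt N(\gamma_{i-1}-\widetilde\gamma_{i-1})=W_i^\top(\delta_i-\widetilde\delta_i)+\pi_{i-1}(W_i-\widetilde W_i)^\top\widetilde\delta_i .$$
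Let $e$ belong to an orthonormal basis of the range of $\pi_{i-1}$, chosen as a function of $\pi_{i-1}$. Consider $((W_i-\widetilde W_i)e)\cdot\widetilde\delta_i$. For $i=l$, it is Gaussian with variance two. For $i<l$, it equals
$$N^{-1/2}\,\widetilde\delta_{i+1}^\top\widetilde W_{i+1}D_i(W_i-\widetilde W_i)e .$$
Given $\mathcal F$ and all the matrices $\widetilde W$ except $\widetilde W_{i+1}$, this is a centered Gaussian with variance at most $P^C$. Downward induction now shows that $\|\gamma_i-\widetilde\gamma_i\|\approx0$ and $\|\delta_i-\widetilde\delta_i\|\approx0$ whp.

It remains to prove the claims for the vectors with tildes. Each coordinate of $\widetilde\gamma_l$ is conditionally Gaussian with variance at most $P^C/N$, which gives (iii). Suppose vectors $u,u'$ and a diagonal matrix $M$ are independent of $\widetilde W_i$, with $\|u\|,\|u'\|,\|M\|_{\rm op}\le P^C$. Concentration over the columns of $\widetilde W_i$ gives
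$$\tfrac1N\,u^\top\widetilde W_iM\widetilde W_i^\top u'\approx(u\cdot u')\,\tfrac1N\operatorname{tr}M .$$
Applying this from the top layer down proves (i) and (ii). For (iv), the product at $i=l$ is the $j$-th coordinate of $\delta_l(\zeta)$, which is $\approx0$ by (iii). The last display, with $M=D_{i-1}(\zeta)D_{i-1}(\zeta')$, carries this estimate to the lower layers. ∎

A linear map $E$ from a Euclidean space into $\mathcal H$ *reproduces* $\mathcal H$ if every $g\in\mathcal H$ admits $v$ with
$$\|v\|\le P^C\|g\|_T,\qquad \|Ev-g\|_\infty\le P^C\omega^2\|g\|_T .$$
We use the same term for $\mathcal H^+$.

It suffices to obtain these bounds with $Ev-g$ replaced by $Ev-g+g'$, where $g'$ lies in the same class and $\|g'\|_T\le\|g\|_T/2$. Indeed, one repeats the construction for $g'$ and sums a geometric series. We call this the *iteration argument*.

**Lemma 6.** *Whp, the maps $q\mapsto q\cdot h_l$ for $1\le l<L$ and the maps $J_l(W(0))$ for $l\in[L]$ all reproduce $\mathcal H$. If $L\ge3$, the map $p\mapsto p\cdot\delta_{L-1}$ reproduces $\mathcal H^+$.*

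**Proof of Lemma 6.** *Activations.* Let $2\le l<L$, and let $q$ be a real vector of norm at most $P^C$ that is determined by the lower layers. Extend tanh from $|\mathrm{Im}\,z|\le1/2$ to a smooth function on $\mathbb C\cong\mathbb R^2$ that is bounded together with its derivatives.

For each row $w$ of $W_l$, use Gaussian integration by parts, $\mathbb E[(w\cdot q)F(w)]=\mathbb E[\partial_qF(w)]$, where $F(w)$ is this extension evaluated at $w\cdot h_{l-1}$. Apply concentration to the centered variables $(w\cdot q)F(w)-\partial_qF(w)$. By Lemma 4, the extension agrees with tanh near every pre-activation. We obtain, uniformly on $T$,
$$(N^{-1/2}W_lq)\cdot h_l\approx\chi_l\;q\cdot h_{l-1}. \tag{8}$$

For $\varphi\in\mathcal P$, put $q_1(\varphi)=N^{-1/2}(c_j\varphi(w_j))_j$ and $q_l(\varphi)=N^{-1/2}W_lq_{l-1}(\varphi)$. Apply (8) with $\varphi$ ranging over an orthonormal basis of $\mathcal P$. By linearity, simultaneously for all $\varphi$ bounded by $P^C$,
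$$q_l(\varphi)\cdot h_l\approx X_l\;q_1(\varphi)\cdot h_1\quad\text{on }T,\qquad X_l=\prod_{i=2}^l\chi_i .$$
The function $q_1(\varphi)\cdot h_1$ is the first sum in (6). Given $g$ with $\|g\|_T=1$, apply Lemma 3 to $g/X_l$, which has bounded norm by (7). The iteration argument proves the claim for $h_l$.

*Layers $l\ge2$.* For $V=\delta_l(x_0)q^\top$, we have $J_lV=(\delta_l(x_0)\cdot\delta_l)(q\cdot h_{l-1})$. The first factor lies in $\mathcal H^+$. By Lemma 5(i) and (7), its modulus is between $c$ and $C$ on $T$. Choose $q$ to reproduce $g$ divided by this factor.

*First layer.* Let row $j$ of $V$ be $\gamma_{1,j}(x_0)c_j\Phi(w_j)$, so that $\|V\|\le P^C$. Then
$$J_1V=\gamma_1(x_0)^\top M\gamma_1,\qquad M_{jj}(\zeta)=c_j(\Phi(w_j)\cdot\zeta)\operatorname{sech}^2(Rw_j\cdot\zeta).$$
Apply Lemma 5(ii) to a basis of $\mathcal P^d$. On $T$, the function $J_1V$ is $\approx$ the second sum in (6) times $\prod_{i\ge2}\chi_i'$. Use Lemma 3 for $g/\prod_{i\ge2}\chi_i'$, followed by the iteration argument.

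*Backward vectors.* Let $L\ge3$, $q=q_{L-2}(\varphi)$ and $q'=q_{L-2}(\varphi')$. Define
$$p_j=N^{-1/2}(W_L)_j\big[(W_{L-1}q)_j(W_{L-1}q')_j-q\cdot q'\big].$$
Whp $\|p\|\le P^C$. Repeat the proof of (8) with $\operatorname{sech}^2$ in place of tanh, using $\mathbb E(W_L)_j^2=1$ and
$$\mathbb E\big[((w\cdot q)(w\cdot q')-q\cdot q')F(w)\big]=\mathbb E[\partial_q\partial_{q'}F(w)].$$
By bilinearity, simultaneously for all $\varphi,\varphi'$ bounded by $P^C$, we get
$$p\cdot\delta_{L-1}\approx\chi''X_{L-2}^2\,(q_1(\varphi)\cdot h_1)(q_1(\varphi')\cdot h_1),\qquad \chi''=\frac1N\sum_j\tanh'''(z_{L-1,j}).$$

Lemma 4 and concentration give $\chi''=\mathbb E\tanh'''(sZ)+O(R^{-1/2})$, where $Z$ is standard Gaussian and $s=\|\mathrm{Re}\,h_{L-2}\|\le C$. This expectation is continuous in $s$. It is strictly negative, because $\operatorname{sech}^2$ has a positive Fourier transform. Thus $|\chi''|\ge c$ on $T$.

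Finally, $\zeta\cdot\zeta=1$ on $T$, so each $g\in\mathcal H^+$ equals $\sum_{i=1}^d\zeta_i\,(\zeta_ig)$. Apply Lemma 3 to $\zeta_i$ and to $\zeta_ig/(\chi''X_{L-2}^2)$, add the $d$ resulting vectors $p$, and use the iteration argument. ∎

### A.4 Proof of Theorem 1

We take the event of Theorem 1 to be the intersection of the events in Lemmas 2 and 4-6. The rest of the argument is deterministic.

*The pre-activations stay in $\Sigma$.* Let $W=W(0)+V\in U$ and $\zeta\in T$. For $l<L$, let $\dot z_l$ be the derivative of $z_l$ at $W(0)$ in the direction $V$. Then $\|\dot z_l\|\le P^C\rho$, and each coordinate of $\dot z_l$ is at most $s=2N^{-1/4}$ in modulus. Put $e_l=z_l(W)-z_l(W(0))-\dot z_l$, so that $e_1=0$.

By Lemma 4, the initial pre-activations are at distance at least $1/(2P)$ from the complement of $\Sigma$. Suppose $s+\|e_l\|\le1/(2P)$. Then all coordinates of $z_l(W)$ lie in $\Sigma$. Writing $\Delta h_l$ for the change in $h_l$, we have
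$$e_{l+1}=W_{l+1}(0)\big(\Delta h_l-N^{-1/2}D_l\dot z_l\big)+V_{l+1}\Delta h_l .$$
Taylor's formula, applied in each coordinate, gives
$$\|e_{l+1}\|\le P^C\big(\|e_l\|+(s+\|e_l\|)\rho+\rho^2/\sqrt N\big)\le P^C\rho\,(s+\|e_l\|).$$
By induction, $s+\|e_l\|\le\rho^{2L}s=2N^{-3/20}\le1/(2P)$ for all $l<L$.

Thus the network has no poles on $T$, and $\|h_l\|,\|\gamma_l\|,\|\delta_l\|\le P^C$ there. The $h_l$ are odd and the $\delta_l$ are even. On real inputs, $\|h_l\|\le1$ and $\|\delta_l\|\le4^L$. This proves (a).

*Lipschitz bound.* Let $W,W'\in U$ be at distance $D$, and use primes for quantities at $W'$. The forward recursion gives $\|z_l-z_l'\|\le P^CD$ and $\|h_l-h_l'\|\le P^CD/\sqrt N$. Let $\Gamma(W)$ be the largest modulus of a coordinate of any $\gamma_l$ on $T$. The backward recursion gives
$$\|\delta_l-\delta_l'\|\le P^C\big(\|\gamma_l-\gamma_l'\|+\Gamma(W)D\big),\qquad \|\gamma_l-\gamma_l'\|\le4\|\delta_{l+1}-\delta_{l+1}'\|+P^CD/\sqrt N .$$
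Hence both differences are at most $P^C(\Gamma(W)+N^{-1/2})D$.

Taking $W=W(0)$ and using Lemma 5(iii) shows that $\Gamma\le P^C\rho/\sqrt N$ throughout $U$. For general $W,W'$ we then obtain
$$\|(J(W)-J(W'))V\|_T\le P^C\rho N^{-1/2}D\,\|V\|. \tag{9}$$
Since $\rho\le N^{1/40}$, this proves (b). Part (c) follows from Lemma 6 and the iteration argument, because $P^C\beta\rho\le1/2$.

*Part (d).* At $W(0)$, the image of $\nabla_{W_i}z_{l,j}(\zeta')$ under $J_i$ is zero for $i>l$. For $i\le l$, it is the function
$$\zeta\mapsto\big(\delta_i(\zeta)\cdot\delta_i^{l,j}(\zeta')\big)\big(h_{i-1}(\zeta)\cdot h_{i-1}(\zeta')\big),$$
which is $\approx0$ by Lemma 5(iv). The tube is closed under conjugation, so the same holds for the real and imaginary parts of the gradient. Since $\|\xi\|\le P^C$, (9) gives $\|J_i(W)\xi_i\|_T\le P^C\rho^2/\sqrt N\le\beta$ on $U$. ∎

### A.5 Proofs of Section 4

Let $W\in U$ and $\alpha\ge\omega^2$, and define $|r|_l=\langle r,(G_l+\alpha I)^{-1}r\rangle_n^{1/2}$. This norm satisfies $|J_lV|_l\le\|V\|$ and $|e|_l\le\|e\|_n/\sqrt\alpha$. Write $g=J_lV+e$ as in Theorem 1(c). For all $g\in\mathcal H$ and $r\in\mathbb R^n$, we obtain
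$$|g|_l\le2Q\|g\|_T, \tag{10}$$
$$|\langle g,r\rangle_n|\le\|g\|_T\big(Q\|J_l^*r\|+\omega\|r\|_n\big). \tag{11}$$

**Proof of Theorem 2.** In case (a), we first show that $G_l\succeq\epsilon^2I$ on $U$. Theorem 1(b) and (11) give
$$\|(J_l(W)-J_l(W(0)))^*r\|\le\beta\rho\big(Q\|J_l(W(0))^*r\|+\omega\|r\|_n\big)\le\tfrac13\|J_l(W(0))^*r\|,$$
where we used $\omega\le\sqrt{\lambda_0}$. Thus $\lambda_{\min}(G_l)\ge4\lambda_0/9\ge\epsilon^2$.

In both cases we maintain a decomposition $r(k)=g_k+e_k$, with $g_k\in\mathcal H$ and $e_k\in\mathbb R^n$. Start with $g_0=f_{W(0)}-f^*$ and $e_0=f^*-y$. Define
$$s_k=4Q\|g_k\|_T+\|e_k\|_n/\sqrt{\alpha_k},$$
so that $s_0\le P^C$. We prove by induction that the iterates lie in $U$ and that
$$s_{k+1}\le s_k/2+2Q\beta s_k^2. \tag{12}$$

Suppose the iterates up to $W(k)$ lie in $U$ and (12) holds at the earlier steps. Then $s_i\le(3/4)^is_0$ for $i\le k$. By (10), $|r(k)|_l\le s_k$ for every $l$. The step $V=W(k+1)-W(k)$ therefore satisfies $\|V\|\le s_k$. For $\xi\in\Xi$, Cauchy-Schwarz, (10) and Theorem 1(d) give
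$$|\xi\cdot V|\le\frac1L\sum_l|J_l\xi_l|_l\,|r(k)|_l\le2Q\beta s_k .$$
The same bounds hold for the earlier steps. Their sums are at most $4s_0\le\rho$ and $8Q\beta s_0\le N^{-1/4}$. Hence $W(k+1)\in U$.

Now set
$$g_{k+1}=f_{W(k+1)}-f_{W(k)}-JV,\qquad e_{k+1}=r(k)+JV=\frac1L\sum_l\alpha_k(G_l+\alpha_kI)^{-1}r(k).$$
Theorem 1(b) and convexity of $U$ give $\|g_{k+1}\|_T\le\beta s_k^2/2$. For every $r$, we also have $\|\alpha_k(G_l+\alpha_kI)^{-1}r\|_n\le\sqrt{\alpha_k}\,|r|_l$.

In case (b), this gives $\|e_{k+1}\|_n\le\sqrt{\alpha_k}\,s_k=\sqrt{\alpha_{k+1}}\,s_k/2$. In case (a), apply it to $g_k$, and use $G_l\succeq\alpha_kI$ for $e_k$:
$$\|e_{k+1}\|_n\le2Q\sqrt{\alpha_k}\|g_k\|_T+\|e_k\|_n/2=\sqrt{\alpha_{k+1}}\,s_k/2 .$$
This proves (12) and closes the induction.

Consequently $s_k\le2^{-k}s_0\prod_i(1+4Q\beta s_i)\le2^{1-k}s_0$. For $k\ge1$, it follows that $\|g_k\|_T\le8\beta s_0^24^{-k}\le4^{-k}$ and $\|e_k\|_n\le2^{1-k}s_0\sqrt{\alpha_k}$. These are the stated bounds. ∎

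**Proof of (4).** Polynomials of degree below $\nu$ span a space of dimension at most $C\nu^{d-1}$ on $S$. For $\nu=\lfloor cn^{1/(d-1)}\rfloor$, some $r$ with $\|r\|_n=1$ is therefore orthogonal to all of them on the inputs. Lemma 1 and Theorem 1(a) give $\|J_l^*r\|\le Q(P+\nu)^Ce^{-\tau\nu}$. ∎

**Proof of Corollary 1.** For $r\in\mathbb R^n$, the odd polynomial
$$g(x)=\sum_ir_i\,(x\cdot x_i)\prod_{j\ne i}\frac{1-(x\cdot x_j)^2}{1-(x_i\cdot x_j)^2}$$
interpolates $r$. Since $\|\zeta\|^2\le2$ on $T$, we have $\|g\|_T\le n(3/\Delta)^n\|r\|_n\le e^{P/2}\|r\|_n$. Inserting $g$ into (11) gives
$$\|J_l^*r\|\ge\frac{e^{-P/2}}{2Q}\|r\|_n\ge\tfrac32e^{-P}\|r\|_n .$$
Hence $\lambda_0\ge\frac94e^{-2P}$. ∎

**Proof of Corollary 2.** For small $\epsilon$, the choice (5) satisfies Assumptions 1 and 2, and $\epsilon/N\ge e^{-P}$. Put $r=f_{W(k)}-f^*$. Theorem 2(b), applied with $\epsilon/N$, gives $\|r\|_n\le P^C\epsilon/N$. Theorem 1(a) gives $\|r\|_T\le P^C$.

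The inputs are balanced whp by Lemma 2. In that case $\|p\|_\infty\le\sqrt{2m}\,\|p\|_n$ for all $p\in\mathcal P$. By Lemma 1, $r$ is within $\omega$ of an element of $\mathcal P$ on $S$. Therefore $\|r\|_\infty\le P^C(\epsilon/N+\omega)\le\epsilon$. Each iteration costs $O(N^3)$. ∎

**Details for Remark 1.** Let $F$ be real-analytic on a closed cube in $\mathbb R^{d_0}$. Rescale the cube to $[-a,a]^{d_0}$ with $a\sqrt{d_0}\le1/2$. Embed it in $S$, with $d=\max(5,d_0+1)$, by $v\mapsto(v,0,\dots,0,\sqrt{1-\|v\|^2})$.

A Chebyshev truncation $p$ of degree $O(\log(1/\epsilon))$ approximates $F$ within $\epsilon/2$. It is bounded by a constant on a fixed complex neighborhood of the cube, and by $\epsilon^{-O(1)}$ on $T$. These constants depend on $F$.

Let $\sigma(t)=\tanh(\sinh(Rt/2))$. For $|\mathrm{Im}\,t|\le\pi/(2R)$, the number $u=\sinh(Rt/2)$ satisfies $(\mathrm{Im}\,u)^2\le(\mathrm{Re}\,u)^2+1/2$ and $|\mathrm{Re}\,u|\ge|\sinh(R\,\mathrm{Re}\,t/2)|/\sqrt2$. Hence $\sigma$ is bounded on this strip. When $|\mathrm{Re}\,t|$ exceeds a fixed positive number, $\sigma(t)$ is within $C\exp(-e^{cR})$ of $\operatorname{sign}\mathrm{Re}\,t$.

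For $a'$ slightly larger than $a$, define
$$g(\zeta)=p(\zeta_1,\dots,\zeta_{d_0})\,\frac{1+\sigma(\zeta_d)}2\prod_{i\le d_0}\frac{\sigma(\zeta_i+a')-\sigma(\zeta_i-a')}2 .$$
Take $R=P=4\log(1/\epsilon)$ and $N=\lceil P^{C_*}\rceil$. At each point of $T$, either $p$ is bounded by a constant or one cutoff factor cancels its growth. For small $\epsilon$, the function $f^*(\zeta)=g(\zeta)-g(-\zeta)$ thus satisfies Assumption 2 and is within $\epsilon$ of $F$ on the embedded cube. ∎

### A.6 Proofs of Section 5

#### A.6.1 Gradient Descent

Let $k_0=1/(N^2\epsilon)\le e^{P/4}$, and write $J_0=J(W(0))$.

**Lemma 7.** *On the event of Theorem 1, start (3) from a point $W^0$ that differs from $W(0)$ only in the last layer, by at most $P$ in norm. For $k\le k_0$, the iterates $W^k$ lie in $U$ and satisfy*
$$W^k-W^0=J_0^*q+e,\qquad \|q\|_n\le P^Ck_0,\qquad \|e\|\le P^C\beta\rho .$$

**Proof of Lemma 7.** Write $r_k$ and $\nabla_k$ for the residual and the gradient at $W^k$. Put
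$$\bar\eta=\frac\eta{1-\mu},\qquad v_k=W^k-W^{k-1},\qquad \ell_t=\bar\eta\sum_{k<t}\|\nabla_k\| .$$
We first prove the following claim: if $t\le k_0$, $W^0,\dots,W^t\in U$ and $\ell_t\le\rho$, then $\ell_t\le P^C$ and $\|r_k\|_n\le P^C$ for $k\le t$.

Theorem 2(b), with accuracy $\omega$, supplies $W^\star\in U$ with residual at most $P^C\omega$ and $\|W^\star-W^0\|\le P^C$. Expand $f_{W^\star}$ around $W^k$. The remainder has norm at most $2\beta\rho^2$ on $T$, so (11) gives
$$\nabla_k\cdot(W^k-W^\star)\ge\tfrac12\|r_k\|_n^2-P^C\omega^2-N^{-1/4}\|\nabla_k\| .$$
The points $Z_k=W^k+\frac\mu{1-\mu}v_k$ satisfy $Z_{k+1}=Z_k-\bar\eta\nabla_k$. Hence
$$\|Z_{k+1}-W^\star\|^2=\|Z_k-W^\star\|^2-2\bar\eta\,\nabla_k\cdot(W^k-W^\star)-\frac{2\bar\eta\mu}{1-\mu}\nabla_k\cdot v_k+\bar\eta^2\|\nabla_k\|^2 .$$

Since $v_k=-\eta\sum_{i<k}\mu^{k-1-i}\nabla_i$, Young's convolution inequality gives $\sum_{k\le t}\|v_k\|^2\le\bar\eta^2\sum_{k<t}\|\nabla_k\|^2$. Also $\|\nabla_k\|\le C\|r_k\|_n$ by Theorem 1(a). For $\eta\le c$, the last two terms above therefore sum to at most $\frac{\bar\eta}2\sum_{k<t}\|r_k\|_n^2$. Summing over $k<t$ yields
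$$\bar\eta\sum_{k<t}\|r_k\|_n^2\le P^C+4N^{-1/4}\ell_t\le P^C. \tag{13}$$

By Theorem 1(a) and (b), $\nabla\mathcal L$ is $C$-Lipschitz on $U$. Let $E_k=\mathcal L(W^k)+\mu\|v_k\|^2/(2\eta)$. The descent lemma and the identity $\eta\nabla_k=\mu v_k-v_{k+1}$ give
$$E_{k+1}\le E_k-\|v_{k+1}\|^2/(2\bar\eta)\qquad(k<t).$$
In particular, $\|r_k\|_n\le\|r_0\|_n\le P^C$. Moreover, by (13),
$$\sum_{i=1}^ti\|v_i\|^2=\sum_{k<t}\ \sum_{k<i\le t}\|v_i\|^2\le2\bar\eta\sum_{k<t}E_k\le P^C .$$
Cauchy-Schwarz gives $\sum_{i\le t}\|v_i\|\le P^C\sqrt{1+\log k_0}\le P^C$. Since $\ell_t\le\frac2{1-\mu}\sum_{i\le t}\|v_i\|$, the claim follows.

We now verify the hypotheses of the claim by induction. The vectors in $\Xi$ vanish in the last layer, so $W^0\in U$. If the claim applies at $t$ and $t+1\le k_0$, then $\ell_{t+1}\le P^C\le\rho/2$. We can write
$$W^{t+1}-W^0=-\sum_{k\le t}b_k\nabla_k,\qquad0\le b_k\le\bar\eta. \tag{14}$$
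Theorem 1(d) and (11) give $|\xi\cdot\nabla_k|\le L\beta(Q\|\nabla_k\|+\omega\|r_k\|_n)$. Thus $W^{t+1}\in U$, and the claim applies at $t+1$.

Finally, take $q=-\sum_kb_kr_k$ in (14). Theorem 1(b) and (11) give
$$\|\nabla_k-J_0^*r_k\|\le\beta\rho\,(Q\|\nabla_k\|+\omega\|r_k\|_n).$$
Summing with weights $b_k$ proves the bound on $e$. ∎

**Proof of Theorem 3.** Choose an odd $\nu$ with $\sigma=e^{-\tau\nu}\in[N\epsilon,2N\epsilon]$. Then $\nu\le P^2$. Define
$$\Psi(x)=\sigma p_\nu(x_0\cdot x),\qquad \Lambda(g)=\sigma^{-1}\Pi_\nu g(x_0).$$
We have $\|\Psi\|_T\le1$ and $\Lambda(\Psi)=1$. Lemma 1 and the formula for $\Pi_\nu$ give
$$|\Lambda(g)|\le P^C\min\{\|g\|_T,\ \|g\|_\infty/\sigma\}. \tag{15}$$

Let $\hat u$ be the shortest last-layer vector with $\|\hat u\cdot h_{L-1}-\Psi\|_\infty\le\omega$. It depends only on $W_1,\dots,W_{L-1}$. On the event of Theorem 1, it exists and satisfies $\|\hat u\|\le Q$. By (15), $\Lambda(J_0\hat u)\ge1/2$, and hence $\|\hat u\|\ge P^{-C}$. The unit vector $u=\hat u/\|\hat u\|$ thus satisfies
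$$\Lambda(J_0u)\ge1/(2Q),\qquad \|J_0u\|_\infty\le P^C\sigma .$$

Call a run *successful* if it reaches uniform error at most $\epsilon$ within $k_0$ steps. Suppose the event of Theorem 1 holds at $W(0)$. Suppose also that the runs from $W(0)$ and from $W(0)+\theta u$ are both successful, where $|\theta|\le P$. Let $W$ and $W'$ be their successful iterates. Lemma 7 and Theorem 1(b) give
$$f_{W'}-f_W=\theta J_0u+J_0v+g,$$
where $v=J_0^*q$, $\|q\|_n\le P^Ck_0$, and $\|g\|_T\le3\beta\rho^2\le N^{-1/3}$. The left side is bounded by $2\epsilon$ on $S$.

Pair this identity with $q$. By (11) and $\sigma k_0\le2/N$,
$$\|v\|^2=\langle J_0v,q\rangle_n\le P^C/N+QN^{-1/3}\|v\| .$$
Hence $\|v\|\le P^CN^{-1/3}$. Next apply $\Lambda$ to the same identity. By (15),
$$\frac{|\theta|}{2Q}\le P^C\big(\epsilon/\sigma+N^{-1/3}\big),$$
so $|\theta|\le P^CN^{-1/3}$.

Condition on the hidden layers and on the component of $W_L$ orthogonal to $u$. The remaining coordinate is standard Gaussian. Consider its values in $[-P/2,P/2]$ for which the event of Theorem 1 holds and the run is successful. We have shown that this set has diameter at most $P^CN^{-1/3}$. The probability of success is therefore at most
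$$P^CN^{-1/3}+2e^{-P^2/8}+1/N\le N^{-1/4}.\qquad∎$$

#### A.6.2 KFAC

**Proof of Theorem 4.** We work on the event of Theorem 1, and assume that the inputs are balanced, which holds whp. Let $r=f_{W(0)}-f^*$, so that $\|r\|_T\le P^C$.

Given the hidden layers, $r(x_1)$ is Gaussian with standard deviation $\|h_{L-1}(x_1)\|$. Except with probability $1/N$, we thus have $|r(x_1)|\ge\|h_{L-1}(x_1)\|/N$. Applying Theorem 1(c) to $g(x)=x\cdot x_1$ and $l=L$ shows that $\|h_{L-1}(x_1)\|\ge P^{-C}$. Consequently
$$\|r\|_n^2\ge P^{-C}N^{-3}. \tag{16}$$

*Polynomials of one frequency.* For odd $\nu\le12P^2$, put $\sigma_\nu=e^{-\tau\nu}$. Let $\mathcal B_\nu$ consist of the odd polynomials of degree at most $\nu$ that are $\langle\cdot,\cdot\rangle_n$-orthogonal to all odd polynomials of lower degree. Its dimension is $m_\nu$. Let $\psi\in\mathcal B_\nu$ have $\|\psi\|_n=1$. Balance, Bernstein's inequality and Lemma 1 give
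$$\|\sigma_\nu\psi\|_T\le P^C,\qquad |\langle\psi,g\rangle_n|\le P^C\sigma_\nu\|g\|_T\quad(g\in\mathcal H). \tag{17}$$

We claim that $\psi$ can be chosen with $\|r\psi\|_n^2\ge\|r\|_n^2/2$. For a subspace $E\subset\mathcal P$, the squares of a $\langle\cdot,\cdot\rangle_n$-orthonormal basis sum at $x$ to $\max_{p\in E}p(x)^2/\|p\|_n^2$. If $E$ is rotation invariant, the corresponding quantity for the uniform measure equals $\dim E$. By balance, the two differ by at most $1/7$.

Apply this to the odd polynomials of degree at most $\nu$ and to those of degree below $\nu$. The squares of an orthonormal basis of $\mathcal B_\nu$ then sum to at least $m_\nu/2$ at every point. Averaging $\|r\psi\|_n^2$ over this basis proves the claim.

Choose $\nu$ with $\sigma_\nu\in[\epsilon,2\epsilon]$, and let $\phi$ be any unit element of $\mathcal B_\nu$. Then $\|\epsilon\phi\|_T\le P^C$ by (17).

*Part (a).* By (10),
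$$\kappa(\phi)=1-\frac{\alpha_0}L\sum_l|\phi|_l^2\ge1-\frac{P^C\omega^2}{\epsilon^2}\ge\frac12 .$$
Theorem 2(b) bounds the step.

*Progress of KFAC.* By (17), $\|J^*\phi\|\le P^C\epsilon$. Hence $\kappa(\phi)\le\eta P^C\epsilon^2/\alpha^2$.

We also have $F_l\preceq n\,B_l\otimes A_l$. Indeed, $n^2B_l\otimes A_l$ is a sum of positive semidefinite terms over pairs of samples, and the diagonal terms sum to $nF_l$. Thus $\kappa(\phi)\le\eta Ln$. With $\alpha'=\max(\alpha,\epsilon)$, the two bounds give
$$\kappa(\phi)\le\eta\,nP^C\epsilon^2/\alpha'^2. \tag{18}$$

*Length of the KFAC step.* Let $V$ be the step in layer $L-1$, and let $A,B$ be the factors of that layer. Take an odd $\nu'$ for which $\sigma=\sigma_{\nu'}$ satisfies $\sigma^2\ge\epsilon$. Choose a unit element $\psi\in\mathcal B_{\nu'}$ with $\|r\psi\|_n^2\ge\|r\|_n^2/2$. By Lemma 6 and (17), there are vectors $p,q$ of norm at most $P^C$ with
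$$\|q\cdot h_{L-2}-\sigma\psi\|_\infty\le\omega,\qquad \|p\cdot\delta_{L-1}-\sigma r\psi\|_\infty\le\omega .$$
Using (16), we obtain
$$p^\top(J_{L-1}^*r)\,q\ge\sigma^2\|r\psi\|_n^2-P^C\omega\ge\sigma^2\|r\|_n^2/4 .$$

For unit vectors $q'$ and $p'$, the functions $q'\cdot h_{L-2}$ and $r\,(p'\cdot\delta_{L-1})$ lie in $\mathcal H$ and have norm at most $P^C$. Pairing them with $\sigma\psi$ and using (17) gives $\|Aq\|\le P^C\sigma^2$ and $\|Bp\|\le P^C\sigma^2$. By (2),
$$\eta\,p^\top(J_{L-1}^*r)\,q=-\big((B+\alpha I)p\big)^\top V\big((A+\alpha I)q\big).$$
Therefore
$$\|V\|\ge\frac{\eta\,\sigma^2\|r\|_n^2}{P^C(\sigma^2+\alpha)^2}.$$

If $\alpha'\le1/2$, choose $\nu'$ with $\sigma^2\in[\alpha',4\alpha']$. This gives $\|V\|\ge\eta\|r\|_n^2/(P^C\alpha')$. If $\alpha'>1/2$, choose $\nu'=1$. This gives $\|V\|\ge\eta\|r\|_n^2/(P^C\alpha'^2)$. In both cases, (18), (16) and $n=N$ yield
$$\|W(1)-W(0)\|\ge\|V\|\ge\frac{\kappa(\phi)\,\|r\|_n^2}{nP^C\epsilon}\ge\frac{\kappa(\phi)}{N^5\epsilon}.\qquad∎$$
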